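\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\W}{\mathcal W}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}

\title{Existence and a Corrected Minimum Principle for Fokker--Planck\\ Feedback Control of an SIRS Model: Proofs by Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of existence and optimality results for the Fokker--Planck feedback control problem that Parkinson and Roy pose for a stochastic SIRS model. For positive model parameters and a nonnegative, lower semicontinuous control cost, we obtain an optimal control under a fixed Lipschitz bound. Because the diffusion degenerates, states are taken in an energy space; they need not belong to $L^2(0,T;H^1)$. The pointwise minimum principle stated by those authors is false, and we give a counterexample for every value of the Lipschitz bound. We prove instead that, for a continuous control cost, a minimizer among all Lipschitz controls minimizes a corrected Hamiltonian almost everywhere on the set where the diffusion matrix is invertible. This set has full measure if either of the first two controls stays below one. If the control cost is also convex, minimizers under the fixed bound satisfy a variational inequality on the same set. The proofs rest on $L^2$ estimates and weak convergence, and use neither the Aubin--Lions lemma nor parabolic $L^p$ theory.
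\end{abstract}

\section{Introduction}\label{sec:intro}

When the rates in a compartmental epidemic model are uncertain, an intervention acts on a probability distribution of outcomes. The density of this distribution obeys a Fokker--Planck (FP) equation, so the choice of a policy becomes a deterministic control problem. For controls acting on the drift, existence and optimality conditions have been studied by Fleig and Guglielmi \cite{FG}, Breitenbach and Borz\`i \cite{BB}, and Aronna and Tr\"oltzsch \cite{AT}. An application to epidemics with time-dependent controls appears in \cite{PR1}.

Controls acting on the diffusion are harder to treat. Under uniform ellipticity, Di Persio and Kuchling \cite{DK} prove existence of optimal controls, and Ani\c ta and Di Persio \cite{AD} also obtain a Pontryagin principle when the control enters through a smoothing operator. For parabolic equations in divergence form, Lou \cite{Lou} treats needle variations of the leading coefficient by homogenization.

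Parkinson and Roy \cite{PR} consider a susceptible--infected--recovered--susceptible (SIRS) model in which three feedback controls enter both the drift and a degenerate diffusion. Their main results, for controls with Lipschitz norm at most $M$, are existence of a minimizer \cite[Thm.~3.5]{PR} and a pointwise minimum principle \cite[Thm.~3.8]{PR}. The argument for the first uses the Aubin--Lions lemma. The argument for the second changes the control on shrinking space-time balls and solves a new adjoint equation for each ball. It then appeals to uniform $W^{2,1}_p$ bounds and a compact embedding to make the gradients of these adjoints converge uniformly. We know of no other proof of either statement.

Our starting point is that the cost is linear in the density, so weak convergence of densities should be enough. This leads to three contributions.

First, we prove the existence theorem in a few lines from an energy estimate, for a nonnegative lower semicontinuous control cost that need not be convex (Theorem~\ref{thm:exist}). We take states in an energy space, because the $H^1$ regularity asserted in \cite[Thm.~3.2]{PR} can fail. Whenever that assertion holds, our theorem contains \cite[Thm.~3.5]{PR} as stated.

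Second, we show that \emph{the minimum principle cannot be proved at its stated strength, because it is false}. There are two independent obstructions. Needle variations violate the bound $M$, and the Hamiltonian of \cite{PR} differs from the correct one by a divergence, which matters pointwise.

Third, we prove the principle with these two points corrected, that is, for minimizers among all Lipschitz controls and with the Hamiltonian in nondivergence form (Theorem~\ref{thm:pmp}). It holds for continuous control costs, on the set where the diffusion is nondegenerate. We keep a single adjoint and shrink the needle in time only. The perturbed state then agrees with the optimal state when the needle begins, and has no time to move away from it in the weak topology. This observation replaces the perturbed adjoints, the $W^{2,1}_p$ bounds and the embedding. For convex costs, the same approach gives a valid first-order condition under the bound $M$ (Theorem~\ref{thm:vi}).

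Several ingredients are borrowed. Exact formulas for the increment of the cost go back to Rozonoer \cite{Roz}; for FP equations see \cite{CPSA} and \cite[Lem.~3.7]{PR}. Needles in time are classical, and are applied to feedback fields in \cite{BR}. The energy space and the strategy of proving uniqueness by regularization come from the whole-space theory of Le Bris and Lions \cite{LL}. The adjoint is defined by the transposition method of Lions and Magenes \cite{LM}. No result of \cite{PR} is used.

Section~\ref{sec:model} sets out the problem. Section~\ref{sec:analysis} contains the proofs, including well-posedness of the state and adjoint equations, which \cite{PR} states without proof. Section~\ref{sec:examples} gives the counterexamples and is not needed for those proofs.

\section{The controlled SIRS model and its FP equation}\label{sec:model}

Let $x=(S,I)\in\Omega=(0,1)^2$ and $\Omega_T=\Omega\times(0,T)$. Control values $w$ lie in the box $R_U=\prod_{i=1}^3[0,u_i^{\max}]\subset[0,1]^3$. The rates of transmission, loss of immunity and recovery are $\beta,\lambda,\gamma$, with noise amplitudes $\sigma_\beta,\sigma_\lambda,\sigma_\gamma$, and $\delta$ is the common birth and death rate. All seven constants are positive. Put
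\[
\begin{aligned}
e_1&=(-1,1), & s_1&=\sigma_\beta(1-w_1)SI, & c_1&=\beta/\sigma_\beta,\\
e_2&=(1,0), & s_2&=\sigma_\lambda(1-w_2)(1-S-I), & c_2&=\lambda/\sigma_\lambda,\\
e_3&=(0,-1), & s_3&=\sigma_\gamma(1+w_3)I, & c_3&=\gamma/\sigma_\gamma,
\end{aligned}
\]
and $\partial_k=e_k\cdot\nabla$, where $\nabla$ is the spatial gradient. The drift, diffusion matrix and generator of the model in \cite{PR} are
\[
F(x,w)=\delta(1-S,-I)+\sum_{k=1}^3c_ks_ke_k,\qquad
D(x,w)=\frac12\sum_{k=1}^3s_k^2\,e_k\otimes e_k,\qquad
L_w=F\cdot\nabla+D:\nabla^2 .
\]
We consider the control sets
\[
U=W^{1,\infty}(\Omega_T;R_U),\qquad
\Uad=\{u\in U:\|u_i\|_{W^{1,\infty}(\Omega_T)}\le M,\ i=1,2,3\},
\]
where $M>0$. Given $u\in U$, coefficients are evaluated at $w=u(x,t)$, and the FP equation is
\begin{equation}\label{eq:FP}
\rho_t+\nabla\cdot E_u(\rho)=0\ \text{ in }\Omega_T,\qquad
E_u(\rho)\cdot n=0\ \text{ on }\partial\Omega,\qquad \rho(0)=\rho_0 .
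\end{equation}
Here $E_u(\rho)=F\rho-\frac12\sum_k\partial_k(s_k^2\rho)\,e_k$ is the flux and $\rho_0\in L^2(\Omega)$ is a probability density. Writing $\rho_u$ for the solution, we minimize
\[
J(u)=\int_{\Omega_T}\big(\ell(u)+G\rho_u\big)\,dx\,dt+\int_\Omega K\rho_u(T)\,dx .
\]
Throughout, $G\in L^2(\Omega_T)$, $K\in L^2(\Omega)$, and $\ell:R_U\to[0,\infty)$ is lower semicontinuous. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$.

Let $X_0y=y$ and $X_ky=s_k\partial_ky$ for $k=1,2,3$. For $y\in L^2$, the latter means the distribution $\partial_k(s_ky)-y\,\partial_ks_k$. The energy space is the Hilbert space
\[
V_u=\{y: X_ky\in L^2(\Omega_T)\text{ for }k=0,1,2,3\}.
\]
We use two features of the model.
\begin{itemize}
\item Apart from $f\partial_S$, where $f=\delta(1-S)$, the drift is a bounded combination of $X_1,X_2,X_3$. Hence
\begin{equation}\label{eq:form}
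a_u(y,\varphi):=-\int_\Omega E_u(y)\cdot\nabla\varphi\,dx
=-(fy,\varphi_S)+\sum_{k=1}^3\big(\tfrac12X_ky+b_ky,\,X_k\varphi\big),
\end{equation}
with $b_k=\partial_ks_k-c_k$ for $k=1,2$ and $b_3=\partial_3s_3-c_3-\delta I/s_3$. The $b_k$ are bounded in terms of $\|\nabla u\|_\infty$. The time derivative of $u$ does not enter.
\item The matrix $D$ is positive definite exactly on the open set
\[
O_u=\{(x,t)\in\Omega_T:(s_1,s_2)\ne(0,0)\}.
\]
Up to a null set, $O_u=\{(u_1,u_2)\neq(1,1)\}$. In particular $O_u$ has full measure if $u_1^{\max}<1$ or $u_2^{\max}<1$. Every $y\in V_u$ has $\nabla y=\frac12D^{-1}\sum_{k=1}^3s_ke_kX_ky\in L^2_{\rm loc}(O_u)$.
\end{itemize}

\section{Analysis of the control problem}\label{sec:analysis}

We begin with the state equation. We allow a source term, which will later produce the adjoint.

\begin{definition}\label{def:weak}
Let $u\in U$, $y_0\in L^2(\Omega)$ and $h=(h_0,\dots,h_3)\in L^2(\Omega_T)^4$. A \emph{solution with data} $(y_0,h)$ is a function $y\in V_u$, weakly continuous from $[0,T]$ to $L^2(\Omega)$, such that
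\begin{equation}\label{eq:weak}
(y(t),\varphi)+\int_0^ta_u(y,\varphi)=(y_0,\varphi)+\int_0^t\sum_{k=0}^3(h_k,X_k\varphi)
\qquad\text{for all }\varphi\in H^1(\Omega),\ t\in[0,T].
\end{equation}
The \emph{state} $\rho_u$ is the solution with data $(\rho_0,0)$.
\end{definition}

For the state, this is the weak formulation of \cite{PR}, except that there $\rho$ is sought in the smaller space
\[
\W=\{\rho\in L^2(0,T;H^1(\Omega)):\rho_t\in L^2(0,T;H^1(\Omega)')\}.
\]
By the uniqueness below, a state in $\W$ equals $\rho_u$ whenever it exists.

We quote two textbook facts \cite[Ch.~III]{Sho}. Let $Y$ be a separable Hilbert space, continuously and densely embedded in $L^2(\Omega)$. Functions in $L^2(0,T;Y)$ with time derivative in $L^2(0,T;Y')$ are continuous into $L^2(\Omega)$ and obey the product rule $\frac d{dt}(y,z)=\langle y_t,z\rangle+\langle z_t,y\rangle$. Moreover, let $a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $Y$, measurable in $t$, with $a(t;y,y)\ge\alpha\|y\|_Y^2-C\|y\|^2$ for some $\alpha>0$. Lions' theorem says that the equation $y_t+a(t;y,\cdot)=g$ then has a unique solution in this class, for each $g\in L^2(0,T;Y')$ and each initial value in $L^2(\Omega)$.

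\begin{theorem}\label{thm:wp}
For every $u\in U$ and all data $(y_0,h)$ there is a unique solution, and
\begin{equation}\label{eq:energy}
\sup_t\|y(t)\|+\sum_{k=1}^3\|X_ky\|_{L^2(\Omega_T)}\le C\big(\|y_0\|+\|h\|_{L^2(\Omega_T)}\big).
\end{equation}
The constant depends on $u$ only through an upper bound for $\|\nabla u\|_\infty$. Each $\rho_u(t)$ is a probability density.
\end{theorem}

\begin{proof}
\emph{Existence.} Since $f(1)=0\le f(0)$ and $f'=-\delta$, integration by parts gives
\begin{equation}\label{eq:transport}
(f\varphi,\varphi_S)\le\tfrac\delta2\|\varphi\|^2\qquad\text{whenever }\varphi,\varphi_S\in L^2(\Omega).
\end{equation}
Thus $a_u(y,y)\ge\frac14\sum_{k=1}^3\|X_ky\|^2-C\|y\|^2$ on $H^1(\Omega)$. Add $\nu(\nabla y,\nabla\varphi)$ to $a_u$, with $\nu>0$. Lions' theorem gives a solution $y^\nu\in\W$ of the resulting equation. Testing with $y^\nu$ and using Gr\"onwall's inequality gives \eqref{eq:energy} uniformly in $\nu$, with $\sqrt\nu\,\|\nabla y^\nu\|_{L^2(\Omega_T)}$ added on the left. So $\nu\nabla y^\nu\to0$ as $\nu\to0$, and a subsequence of $y^\nu$ converges weakly in $V_u$. The equation then shows that $y^\nu(t)$ converges weakly for every $t$, and the limit satisfies \eqref{eq:weak} and \eqref{eq:energy}. For the data $(\rho_0,0)$, testing with the negative part of $y^\nu$ gives $y^\nu\ge0$, and $\varphi=1$ gives conservation of mass.

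\emph{Uniqueness.} Let $y$ have zero data, and put $Y=\{\varphi:\varphi,\ \varphi_S,\ I\varphi_I\in L^2(\Omega)\}$. Each $X_k$ is bounded from $Y$ to $L^2(\Omega)$, because $|s_1|+|s_3|\le CI$. Also $H^1(\Omega)$ is dense in $Y$: approximate $\varphi$ by $\varphi(S,\eta+(1-\eta)I)$ with $\eta\downarrow0$. Hence $y_t=-a_u(y,\cdot)$ in $L^2(0,T;Y')$.

Let $P=(1-\eps^2\partial_S^2)^{-1}$, with Neumann conditions at $S=0,1$. The self-adjoint operator $P^{1/2}$ gains one $S$-derivative and commutes with $I\partial_I$, and $Iy_I\in L^2(\Omega_T)$ because $X_3y\in L^2(\Omega_T)$. So the product rule applies to $P^{1/2}y$ and gives
\begin{equation}\label{eq:reg}
\tfrac12(y(t),\varphi(t))+\int_0^ta_u(y,\varphi)=0,\qquad \varphi:=Py .
\end{equation}
We have $y=\varphi-\eps^2\varphi_{SS}$, with $\varphi_S=0$ at $S=0,1$. Therefore $\|\varphi\|^2+\eps^2\|\varphi_S\|^2\le\|y\|^2$, and by \eqref{eq:transport},
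\[
(fy,\varphi_S)=(f\varphi,\varphi_S)-\tfrac\delta2\eps^2\|\varphi_S\|^2\le\tfrac\delta2\|y\|^2 .
\]
For $s=s_1$ or $s_2$ we have $sy_S\in L^2(\Omega_T)$, since $s_1y_S=s_1y_I-X_1y$ and $s_2y_S=X_2y$. Integrating by parts in $S$,
\[
(sy_S,s\varphi_S)=-\big(y,(s^2\varphi_S)_S\big)
=\|s\varphi_S\|^2+\eps^2\|(s\varphi_S)_S\|^2-\eps^2\|s_S\varphi_S\|^2
\ge\|s\varphi_S\|^2-C\|y\|^2 .
\]
Together with $I\varphi_I=P(Iy_I)$, this bounds each $X_k\varphi$ in $L^2(\Omega_T)$ as $\eps\to0$. Since $\varphi\to y$ in $L^2$, we get $X_k\varphi\weakto X_ky$. Now \eqref{eq:form} and \eqref{eq:reg} yield
\[
\tfrac12\|y(t)\|^2\le\int_0^t\Big(\tfrac\delta2\|y\|^2-\sum_{k=1}^3\big(\tfrac12X_ky+b_ky,X_ky\big)\Big)\le C\int_0^t\|y\|^2,
\]
so $y=0$.
\end{proof}

We turn to the control-to-state map. The point of the next proof is to leave the derivatives in the flux unexpanded, so that no product with $\nabla u_n$ has to be passed to the limit.

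\begin{lemma}\label{lem:cont}
If $u_n,u\in\Uad$ and $u_n\to u$ uniformly, then $\rho_{u_n}\weakto\rho_u$ in $L^2(\Omega_T)$, and $\rho_{u_n}(t)\weakto\rho_u(t)$ in $L^2(\Omega)$ for every $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, any subsequence has a further subsequence with $\rho_{u_n}\weakto\rho$ in $L^2(\Omega_T)$. Then $s_k(x,u_n)^j\rho_{u_n}\weakto s_k(x,u)^j\rho$ for $j=1,2$. The $\partial_k$-derivatives of these products are bounded in $L^2(\Omega_T)$ by \eqref{eq:energy}, so they converge weakly too. Hence $\rho\in V_u$ and $E_{u_n}(\rho_{u_n})\weakto E_u(\rho)$. By \eqref{eq:weak}, $\rho_{u_n}(t)$ converges weakly for every $t$, and the limit is a solution for $u$. By uniqueness it is $\rho_u$.
\end{proof}

\begin{theorem}\label{thm:exist}
If $\ell\ge0$ is lower semicontinuous, $G\in L^2(\Omega_T)$ and $K\in L^2(\Omega)$, then $J$ attains its minimum on $\Uad$.
\end{theorem}

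\begin{proof}
By the Arzel\`a--Ascoli theorem, $\Uad$ is compact for uniform convergence. The terms of $J$ containing $\rho_u$ are continuous by Lemma~\ref{lem:cont}, and $\int\ell(u)$ is lower semicontinuous by Fatou's lemma.
\end{proof}

Optimality conditions involve the adjoint problem
\begin{equation}\label{eq:adj}
q_t+L_uq=G\ \text{ in }\Omega_T,\qquad (D\nabla q)\cdot n=0\ \text{ on }\partial\Omega,\qquad q(T)=-K .
\end{equation}
Its weak form in $\W$ is $\langle q_t,\psi\rangle-a_u(\psi,q)=(G,\psi)$ for $\psi\in H^1(\Omega)$, with $q(T)=-K$. We solve it by transposition, and call the function $q$ of the next theorem the \emph{adjoint} of $u$.

\begin{theorem}\label{thm:adj}
For each $u\in U$ there is a unique $q\in V_u$ such that, for every $h$, the solution $y$ with data $(0,h)$ satisfies
\begin{equation}\label{eq:dual}
\int_{\Omega_T}Gy+(K,y(T))=-\sum_{k=0}^3\int_{\Omega_T}h_kX_kq .
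\end{equation}
Moreover $\nabla^2q\in L^2_{\rm loc}(O_u)$ and $q_t+L_uq=G$ in $O_u$. Any weak solution of \eqref{eq:adj} in $\W$ equals $q$.
\end{theorem}

\begin{proof}
By \eqref{eq:energy} and the Riesz theorem, the left side of \eqref{eq:dual} equals $-\sum_k\int h_kq_k$ for unique $q_0,\dots,q_3\in L^2(\Omega_T)$. Let $\psi\in C_c^\infty(\Omega_T)$ and $k\ge1$. The source with $h_0=\partial_k(s_k\psi)$, $h_k=\psi$ and other components zero contributes nothing to \eqref{eq:weak}, so it has $y=0$. This says that $q_k=X_kq_0$. Take $q=q_0$.

By \eqref{eq:form}, any $\psi\in C_c^\infty(O_u)$ is itself the solution for $h_0=\psi_t+(f\psi)_S$ and $h_k=\frac12X_k\psi+b_k\psi$. Then \eqref{eq:dual} reads $\int G\psi=-\int q\psi_t-\int_0^Ta_u(\psi,q)$, which is the equation $q_t+L_uq=G$ in $O_u$. For $\chi\in C_c^\infty(O_u)$, the function $z=\chi q$ therefore satisfies $z_t+\nabla\cdot(D\nabla z)=\tilde G$ with $\tilde G\in L^2$. Take a spatial difference quotient of this equation and test with the corresponding quotient $z^\eta$ of $z$. The time derivative integrates to zero. Since $D$ is Lipschitz and uniformly positive near the support of $\chi$, we obtain $\|\nabla z^\eta\|_{L^2}\le C(\|\nabla z\|_{L^2}+\|\tilde G\|_{L^2})$. Hence $\nabla^2z\in L^2$.

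Finally, let $\tilde q\in\W$ be a weak solution of \eqref{eq:adj}. Apply the product rule to $(y^\nu,\tilde q)$, with $y^\nu$ as in the proof of Theorem~\ref{thm:wp}, and let $\nu\to0$. This gives \eqref{eq:dual} for $\tilde q$, so $\tilde q=q$.
\end{proof}

On $O_u$ we can now define the Hamiltonian
\begin{equation}\label{eq:H}
H(\rho,q,w)=\ell(w)-\rho\,L_wq=\ell(w)-\rho\,F(x,w)\cdot\nabla q-\rho\,D(x,w):\nabla^2q .
\end{equation}
For the rest of this section $\ell$ is continuous. This includes the convex lower semicontinuous costs of \cite{PR}, since a finite convex function on a box is upper semicontinuous \cite[Thm.~10.2]{Roc}.

\begin{lemma}\label{lem:incr}
Let $u,v\in U$ agree outside a compact set $Z\subset O_u\cap O_v$, and let $q$ be the adjoint of $u$. Then
\[
J(v)-J(u)=\int_Z\big[H(\rho_v,q,v)-H(\rho_v,q,u)\big]\,dx\,dt .
\]
\end{lemma}

\begin{proof}
The controls agree off $Z$ and both diffusions are nondegenerate near $Z$, so $V_u=V_v$. The field $\Phi=E_v(\rho_v)-E_u(\rho_v)$ is square integrable and supported in $Z$. Using the coefficients of $u$, put $h_0=0$ and $h_k=\frac12s_ke_k\cdot D^{-1}\Phi$, so that $\sum_kh_kX_k\varphi=\Phi\cdot\nabla\varphi$. Then $y=\rho_v-\rho_u$ is the solution for $u$ with data $(0,h)$. By \eqref{eq:dual} and one integration by parts,
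\[
\int_{\Omega_T}Gy+(K,y(T))=-\int_Z\Phi\cdot\nabla q=-\int_Z\rho_v\,(L_v-L_u)q .
\]
Add $\int(\ell(v)-\ell(u))$ to both sides.
\end{proof}

\begin{theorem}[Minimum principle]\label{thm:pmp}
Let $\ell$ be continuous and let $u$ minimize $J$ over $U$, with state $\rho$ and adjoint $q$. Then at almost every point of $O_u$,
\begin{equation}\label{eq:pmp}
H(\rho,q,u)\le H(\rho,q,w)\qquad\text{for all }w\in R_U .
\end{equation}
In particular, \eqref{eq:pmp} holds almost everywhere in $\Omega_T$ if $u_1^{\max}<1$ or $u_2^{\max}<1$.
\end{theorem}

\begin{proof}
Fix $w\in R_U$ with $w_1<1$, and a cylinder $B\times(t_1,t_2)$ with closure in $O_u$, where $B$ is a disc. By the Lebesgue differentiation theorem, almost every $\tau\in(t_1,t_2)$ satisfies
\begin{equation}\label{eq:leb}
\int_0^1\|q(\tau+\eps r)-q(\tau)\|^2_{H^2(B)}\,dr\to0\qquad\text{as }\eps\downarrow0 .
\end{equation}
Fix such a $\tau$, take $\chi\in C_c^\infty(0,1)$ and $\zeta\in C_c^\infty(B)$ with values in $[0,1]$, and set
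\[
v_\eps=u+\chi\Big(\frac{t-\tau}\eps\Big)\zeta(x)\,(w-u)\in U .
\]
Wherever $v_\eps\ne u$, the first component of $v_\eps$ is less than $1$, so $O_u\subset O_{v_\eps}$.

The spatial gradients of $v_\eps$ are bounded uniformly in $\eps$. So the states $\rho_\eps$ of $v_\eps$ satisfy $\|\rho_\eps(t)\|\le C$. Also $\rho_\eps(\tau)=\rho(\tau)$, by uniqueness on $[0,\tau]$. For $\varphi\in C_c^\infty(\Omega)$ and $0\le r\le1$, equation \eqref{eq:weak} gives
\[
\big(\rho_\eps(\tau+\eps r)-\rho(\tau),\varphi\big)=\int_\tau^{\tau+\eps r}(\rho_\eps,L_{v_\eps}\varphi)\,dt=O(\eps).
\]
Hence $\rho_\eps(x,\tau+\eps r)\weakto\rho(x,\tau)$ in $L^2(B\times(0,1))$. By optimality and Lemma~\ref{lem:incr},
\[
0\le\frac{J(v_\eps)-J(u)}\eps
=\int_0^1\!\!\int_B\big[\ell(v_\eps)-\ell(u)-\rho_\eps\,(L_{v_\eps}-L_u)q\big](x,\tau+\eps r)\,dx\,dr .
\]
The factor multiplying $\rho_\eps$ converges strongly in $L^2(B\times(0,1))$, by \eqref{eq:leb} and the continuity of $u$. In the limit,
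\[
0\le\int_0^1\!\!\int_B\big[H\big(\rho,q,u+\chi(r)\zeta(x)(w-u)\big)-H(\rho,q,u)\big](x,\tau)\,dx\,dr .
\]
Let $\chi\to1$ and $\zeta\to\mathbf 1_A$ almost everywhere, where $A\subset B$ is any measurable set. Dominated convergence gives $\int_A[H(\rho,q,w)-H(\rho,q,u)](x,\tau)\,dx\ge0$, so the integrand is nonnegative almost everywhere in $B$. To finish, cover $O_u$ by countably many cylinders, let $w$ run through a countable dense subset of $R_U$, and use the continuity of $H$ in $w$.
\end{proof}

The proof uses only that $J(u)\le J(v_\eps)$ for the needles $v_\eps$. The argument in \cite{PR} starts from the same inequality for its own needles, but optimality in $\Uad$ does not provide it. For the minimizers of Theorem~\ref{thm:exist} we have the following condition instead.

\begin{theorem}\label{thm:vi}
Let $\ell$ be convex and continuous, and let $u$ minimize $J$ over $\Uad$, with state $\rho$ and adjoint $q$. Put $p=\nabla_w(L_wq)|_{w=u}$ on $O_u$. Then
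\begin{equation}\label{eq:vi}
\int_{O_u}\big[\ell(v)-\ell(u)-\rho\,p\cdot(v-u)\big]\,dx\,dt\ge0
\end{equation}
for every $v\in\Uad$ such that $v-u$ has compact support in $O_u$. If also $\|u_i\|_{W^{1,\infty}}<M$ for $i=1,2,3$, then $u(x,t)$ minimizes $\ell(w)-\rho\,p\cdot w$ over $R_U$ almost everywhere in $O_u$. In that case \eqref{eq:pmp} holds at almost every point of $O_u$ where $H$ is convex in $w$.
\end{theorem}

\begin{proof}
For $0<\theta<1$, the control $v_\theta=u+\theta(v-u)$ lies in $\Uad$, and $O_u\subset O_{v_\theta}$. Lemma~\ref{lem:incr} and the convexity of $\ell$ give
\[
0\le\int_{O_u}\big[\ell(v)-\ell(u)-\rho_{v_\theta}\,\theta^{-1}(L_{v_\theta}-L_u)q\big]\,dx\,dt .
\]
As $\theta\to0$, the difference quotient converges in $L^2$ to $p\cdot(v-u)$, and $\rho_{v_\theta}\weakto\rho$ by Lemma~\ref{lem:cont}. This proves \eqref{eq:vi}.

If the bounds are strict, take $v=u+\eta\zeta(w-u)$ with $\zeta\in C_c^\infty(O_u;[0,1])$ and $\eta>0$ small. Convexity and \eqref{eq:vi} give $\int\zeta\,[\ell(w)-\ell(u)-\rho\,p\cdot(w-u)]\ge0$, which yields the second claim. The one-sided derivative of $H$ at $u$ in each direction $w-u$ is then nonnegative, and the last claim follows.
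\end{proof}

\section{Counterexamples}\label{sec:examples}

We now show why the control set, the Hamiltonian and the state space of \cite{PR} had to be changed. Theorem~3.8 of \cite{PR} asserts \eqref{eq:pmp} almost everywhere in $\Omega_T$ for minimizers over $\Uad$, with $H$ replaced by
\[
\widetilde H(\rho,q,w)=\ell(w)-E_w(\rho)\cdot\nabla q=H(\rho,q,w)+\nabla\cdot\big(\rho\,D(x,w)\nabla q\big).
\]

The first two examples share a construction. Take $u_1^{\max}=u_2^{\max}=0$, $\gamma=5/4$ and $\sigma_\gamma=1$, and identify a control with its third component. Then $O_v=\Omega_T$, and $V_v$ does not depend on $v$. Let
\[
\phi=-S^2(1-S)^2(1-I)^2(1+2I),\qquad\text{so that}\qquad \phi_I=6S^2(1-S)^2I(1-I).
\]
A direct computation gives
\[
g(x,w):=(L_w-L_0)\phi=\tfrac32S^2(1-S)^2I^2\,w\,\big[2w-1-(3+4w)I\big].
\]
Thus $g\le1$ for $w\le1$, $g\le0$ for $w\le\frac12$, and $g(x,1)>0$ for $I<\frac17$. Let $\rho_0$ be a smooth density with compact support in $(0,1)\times(0,\frac17)$. For a smooth function $\psi(t)>0$, put
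\[
q=\psi(t)\phi(x),\qquad G=q_t+L_0q,\qquad K=-q(T).
\]
Both $\phi$ and $\nabla\phi$ vanish on the sides $S=0$, $S=1$ and $I=1$. On the side $I=0$ we have $s_1=s_3=0$ and $F\cdot n=0$. So $q$ is a smooth solution of \eqref{eq:adj} for $u=0$. Also $s_k\partial_k\phi$ vanishes at both ends of each chord of $\Omega$ parallel to $e_k$. For $y\in V_v$, the function $s_ky$ is $H^1$ on almost every such chord, so integration along chords gives
\begin{equation}\label{eq:ibp}
a_v(y,\phi)=-(y,L_v\phi)\qquad\text{for almost every }t.
\end{equation}
Hence $\frac d{dt}(\rho_v,q)=(\rho_v,G+\psi g(\cdot,v))$, and for all $v\in U$,
\begin{equation}\label{eq:exJ}
J(v)-J(0)=\int_{\Omega_T}\big[\ell(v)-\ell(0)-\psi(t)\,g(x,v)\,\rho_v\big]\,dx\,dt .
\end{equation}
In Examples 1 and 2, $\rho$ denotes the state of the zero control.

\medskip\noindent{\bf Example 1.} \emph{For every $M>0$, a minimizer over $\Uad$ can fail to minimize both $H$ and $\widetilde H$.}
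Take $u_3^{\max}=1$ and $\ell(w)=w$. By the Lipschitz bound, there is $c>0$ such that $\int_{\Omega_T}v\ge c$ for all $v\in\Uad$ with $\sup v>\frac12$. Let $m=(\rho_0,g(\cdot,1))>0$, and choose $\psi(t)=Ae^{-Nt}$ with $Am>1$ and $N\ge A/c$.

If $v\in\Uad$ and $\sup v\le\frac12$, the integrand in \eqref{eq:exJ} is nonnegative. Otherwise $J(v)-J(0)\ge c-\int_0^T\psi\ge0$. So $u=0$ minimizes $J$ over $\Uad$. However, by \eqref{eq:ibp},
\[
\int_\Omega\big[\widetilde H(\rho,q,1)-\widetilde H(\rho,q,0)\big]dx
=\int_\Omega\big[H(\rho,q,1)-H(\rho,q,0)\big]dx
=1-\psi(t)\big(\rho(t),g(\cdot,1)\big)
\]
for almost every $t$. The right side tends to $1-Am<0$ as $t\downarrow0$. Both minimum conditions therefore fail on sets of positive measure.

To meet every hypothesis of \cite[Thm.~3.8]{PR}, we check that $\rho\in\W$ when $\delta$ is large. Let $y^\nu$, $0<\nu\le1$, be the approximations of $\rho$ from Theorem~\ref{thm:wp}, and put
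\[
d=S+(1-I)^2+\sqrt\nu,\qquad \omega=\frac1{(I+\sqrt\nu)\,d},\qquad z=\omega y^\nu .
\]
Then $\nu|\nabla\log\omega|^2\le C$ and $-f\,\partial_S\log\omega\ge\delta/d-\delta$. Since $(X_kd)^2\le Cd$ and $|X_kI|\le CI$, we also have $\sum_{k=1}^3(X_k\log\omega)^2\le C_0/d$, where $C_0$ depends only on the noise amplitudes. Testing with $\omega^2y^\nu$, and using \eqref{eq:form}, \eqref{eq:transport} and Young's inequality, we find
\[
\frac12\frac d{dt}\|z\|^2+\frac14\sum_{k=1}^3\|\omega X_ky^\nu\|^2+(\delta-3C_0)\int_\Omega\frac{z^2}d\,dx\le C\|z\|^2 .
\]
Take $\delta\ge3C_0$. The norms $\|\omega\rho_0\|$ are bounded because $\rho_0$ has compact support. Letting $\nu\to0$ gives $X_k\rho/(Id_0)\in L^2(\Omega_T)$, where $d_0=S+(1-I)^2$. The cases $k=3,1,2$ show in turn that $\rho_I/d_0$, $S\rho_S/d_0$ and $(1-S-I)\rho_S/d_0$ are square integrable. Since $d_0\le2S+|1-S-I|$, we get $\nabla\rho\in L^2(\Omega_T)$, and so $\rho\in\W$.

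\medskip\noindent{\bf Example 2.} \emph{Even a minimizer over $U$ can fail to minimize $\widetilde H$.}
Take $u_3^{\max}=\frac12$, $\ell=0$ and $\psi=1$. By \eqref{eq:exJ}, $u=0$ minimizes $J$ over $U$, so Theorem~\ref{thm:pmp} applies. On the other hand,
\[
\widetilde H(\rho,q,\tfrac12)-\widetilde H(\rho,q,0)=\frac{5\phi_I}{8I}\,\partial_I(I^3\rho),\qquad \phi_I>0\text{ in }\Omega .
\]
If this were nonnegative almost everywhere, weak continuity at $t=0$ would give $\partial_I(I^3\rho_0)\ge0$. That is impossible for a compactly supported density.

\medskip\noindent{\bf Example 3.} \emph{The optimal state need not lie in $\W$.}
Take $u_1^{\max}=u_2^{\max}=1$, $M\ge1$, $\rho_0=1$, $G=K=0$ and $\ell(w)=|w-(1,1,0)|^2$. The unique optimal control is $u=(1,1,0)$, for which $s_1=s_2=0$. Test functions $\varphi(S)$ in \eqref{eq:weak} show that the marginal $\mu=\int_0^1\rho_u\,dI$ satisfies $\frac d{dt}\int\mu\varphi\,dS=\int\mu f\varphi'\,dS$. So $\mu$ is transported by the flow $S\mapsto1-(1-S)e^{-\delta t}$, and
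\[
\mu(S,t)=e^{\delta t}\,\mathbf 1_{\{S>1-e^{-\delta t}\}} .
\]
This has a jump, so $\rho_u(t)\notin H^1(\Omega)$ for every $t>0$.

\section{Conclusion}\label{sec:conclusion}

Once the energy estimate is in place, weak convergence of densities gives both an optimal control in $\Uad$ and, for continuous $\ell$, the minimum principle on $O_u$ for minimizers over $U$. These results concern different control sets. Example~1 shows that the minimum principle does not extend to $\Uad$, where Theorem~\ref{thm:vi} applies instead for convex $\ell$. We do not claim that a minimizer over $U$ always exists. We also give no optimality condition on the set $\{u_1=u_2=1\}$, where there is no diffusion in $S$ and our estimates do not define the Hamiltonian.

\end{document}
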